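\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{\textbf{A short convergence proof for the contractive difference-of-convex algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The contractive difference-of-convex algorithm (cDCA) of He, Dong and Rassias solves each proximal subproblem by Picard iteration, up to a tolerance proportional to the preceding outer step. Convergence of its whole sequence under the Kurdyka--\L{}ojasiewicz (KL) property was deduced from an abstract theorem, whose proof rests on a recursion among step lengths and an induction on their partial sums. We give a direct proof that needs neither. First, one inequality supplies both the descent and the residual estimate. Second, we apply the KL inequality for the Lyapunov function off the trajectory, at a point that has the new iterate as its first component but lies on the old level set. Each step is then bounded by a single telescoping difference. The hypotheses are the original ones, with the KL property at only one cluster point. Finite length and convergence rates also follow.
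\end{abstract}

\section{Introduction}

Many nonconvex models in sparse recovery and statistical learning are difference-of-convex (DC) programs; see the survey \cite{LP}. We consider
\begin{equation}\label{DC}
\min_{x\in\mathbb{R}^n}F(x):=f(x)+g(x)-h(x)
\end{equation}
under the following standing assumptions. The functions $f,h:\mathbb{R}^n\to\mathbb{R}$ are convex, and $\nabla f$ exists and is $L_f$-Lipschitz with $L_f>0$. The function $g:\mathbb{R}^n\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous (lsc). Every sublevel set of $F$ is bounded. As $F$ is lsc, it is then bounded below.

The classical DC algorithm linearizes $h$ at $x^k$ by means of some $\eta^k\in\partial h(x^k)$. Sun et al.\ \cite{Sun} added a proximal term with weight $\lambda>0$, which gives
\begin{equation}\label{LPM}
x^{k+1}=\argmin_{x\in\mathbb{R}^n}\Big\{f(x)+g(x)-\langle\eta^k,x\rangle+\frac{\lambda}{2}\|x-x^k\|^2\Big\}.
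\end{equation}
Wen et al.\ \cite{Wen} studied an extrapolated scheme in which $f$ is linearized too. Yang et al.\ \cite{YHT} studied an inexact Bregman scheme whose error may be controlled by the preceding step. Recently, He, Dong and Rassias \cite{HDR} introduced cDCA, which solves \eqref{LPM} approximately by iterating a contraction. Using a Lyapunov function
\[
E(x,y)=F(x)+\tau\|x-y\|^2,
\]
they showed that all cluster points are critical \cite[Theorem 4.1]{HDR}. Their main theorem \cite[Theorem 4.2]{HDR} states that the whole sequence converges if $\nabla h$ is Lipschitz on the convex hull of the iterates and $E$ has the KL property at $(\hat x,\hat x)$ for one cluster point $\hat x$. For this last step they invoke Ochs et al.\ \cite[Theorem 3.7]{OCBP}, a two-step version of the theorem of Attouch et al.\ \cite{ABS}.

Proofs of this type share one obstacle. The step from $x^k$ to $x^{k+1}$ produces a small subgradient at the \emph{new} level of $E$, whereas concavity of the desingularizing function $\phi$ is useful at the \emph{old} level. One therefore takes the subgradient from the preceding step. With $d_k=\|x^k-x^{k-1}\|$ and $r_k=E(x^k,x^{k-1})-F(\hat x)$, the estimates of \cite{HDR} lead in this way to
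\begin{equation}\label{old}
d_{k+1}^2\le C\,(d_k+d_{k-1})\,\big(\phi(r_k)-\phi(r_{k+1})\big).
\end{equation}
Such a recursion has to be linearized, summed and rearranged, inside an induction that keeps the iterates near $\hat x$; compare \cite[Lemma 3.5 and Corollary 3.6]{OCBP}. The uniformization lemma of Bolte et al.\ \cite{BST}, used in \cite{Wen} and in the general framework of Ochs \cite{Ochs}, removes the induction. It keeps the recursion, however, and requires the KL property at every cluster point. For the backward Euler scheme, Merlet and Pierre \cite{MP} instead compare the two levels, treating small and large relative decreases separately.

In this paper we remove the obstacle itself. The second argument of $E$ is free, so we can choose $y^k$ with
\[
E(x^{k+1},y^k)=E(x^k,x^{k-1}).
\]
The point $(x^{k+1},y^k)$ lies on the old level and still has a small subgradient. Applying the KL inequality there replaces \eqref{old} by
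\[
d_{k+1}\le C\big(\phi(r_k)-\phi(r_{k+1})\big).
\]
What remains is \L{}ojasiewicz's classical telescoping and trapping argument, in the discrete form used by Absil et al.\ \cite{AMA} for explicit descent methods. To our knowledge, this choice of $y^k$ is new. The function $E$, its constant $\tau$ and the contraction property come from \cite{HDR}. The expansion of the squared error in Lemma \ref{key} is familiar from the inexact proximal methods of Solodov and Svaiter \cite{SS}. Bounding a subgradient by the square root of the decrease in value is also the viewpoint of Lewis and Tian \cite{LT}.

Section 2 lists the textbook facts that we use, and Section 3 recalls cDCA. Section 4 proves both convergence theorems of \cite{HDR}, without using any result of that paper or any abstract convergence theorem. Section 5 concludes.

\section{Preliminaries}

We write $\omega(x^k)$ for the set of cluster points of a sequence $\{x^k\}$, $\co$ for the convex hull, and $I$ for the identity. If a function $\psi$ is finite at $u$, its Fr\'echet subdifferential $\partial\psi(u)$ consists of the vectors $\xi$ such that
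\[
\psi(z)\ge\psi(u)+\langle\xi,z-u\rangle+o(\|z-u\|)\quad\text{as }z\to u.
\]
For convex $\psi$ this is the usual subdifferential: the inequality holds for all $z$ with no remainder, and $\partial\psi(u)=\{\nabla\psi(u)\}$ wherever $\psi$ is differentiable. For $\mu>0$, $\Prox_{\mu g}(x)$ is the minimizer of $g+\frac1{2\mu}\|\cdot-x\|^2$.

\begin{lemma}[{\cite[Propositions 12.26, 12.28, 16.20 and Corollary 18.17]{BC}}]\label{facts}
For $f,g,h$ as in \eqref{DC}, the following hold.
\begin{itemize}
\item[\rm(i)] $\Prox_{\mu g}$ is $1$-Lipschitz, and $u=\Prox_{\mu g}(x)$ exactly when $(x-u)/\mu\in\partial g(u)$.
\item[\rm(ii)] $h$ is continuous, and $\partial h$ is nonempty-valued and bounded on bounded sets.
\item[\rm(iii)] $\|\nabla f(x)-\nabla f(y)\|^2\le L_f\langle\nabla f(x)-\nabla f(y),x-y\rangle$ for all $x,y$.
\end{itemize}
\end{lemma}

The next fact is also standard.

\begin{lemma}\label{closed}
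Let $\psi$ be proper, convex and lsc. If $\xi^l\in\partial\psi(u^l)$ and $(u^l,\xi^l)\to(u,\xi)$, then $\xi\in\partial\psi(u)$ and $\psi(u^l)\to\psi(u)$.
\end{lemma}

\begin{proof}
For every $z$, the subgradient inequality at $u^l$ gives
\[
\psi(z)-\langle\xi,z-u\rangle\ge\limsup_l\psi(u^l)\ge\liminf_l\psi(u^l)\ge\psi(u).
\]
This is the first claim, and $z=u$ gives the second.
\end{proof}

\begin{definition}\label{defKL}
A function $\psi$, finite at $\hat u$, has the \emph{KL property} at $\hat u$ if
\begin{equation}\label{KL}
\phi'\big(\psi(u)-\psi(\hat u)\big)\dist\big(0,\partial\psi(u)\big)\ge1
\quad\text{whenever } u\in U,\ \ 0<\psi(u)-\psi(\hat u)<\rho,
\end{equation}
for some neighborhood $U$ of $\hat u$, some $\rho\in(0,+\infty]$, and some continuous concave $\phi:[0,\rho)\to[0,\infty)$ that vanishes at $0$ and is $C^1$ with $\phi'>0$ on $(0,\rho)$. Here $\dist(0,\emptyset)=+\infty$.
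\end{definition}

The KL inequality is often stated with the limiting subdifferential. That set contains $\partial\psi(u)$, so that version implies \eqref{KL} and is covered by our results.

\section{The contractive difference-of-convex algorithm}

This section recalls cDCA and isolates the one property of its iterates that we need.

\begin{definition}
A point $\hat x$ is \emph{critical} for $F$ if $0\in\nabla f(\hat x)+\partial g(\hat x)-\partial h(\hat x)$. We write $\mathcal X$ for the set of such points.
\end{definition}

\subsection{Motivation}

Fix $\lambda>0$, and put $\mu=\frac{2}{2\lambda+L_f}$ and $N=\frac{L_f}{2}I-\nabla f$. By Lemma \ref{facts}(i), solving \eqref{LPM} amounts to finding a fixed point of
\begin{equation}\label{P}
\begin{aligned}
P_k(x)&:=\Prox_{\mu g}\big[(1-\mu\lambda)x-\mu\nabla f(x)+\mu\lambda x^k+\mu\eta^k\big]\\
&\phantom{:}=\Prox_{\mu g}\big[\mu\big(N(x)+\lambda x^k+\eta^k\big)\big].
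\end{aligned}
\end{equation}
Expanding $\|N(x)-N(y)\|^2$ and using Lemma \ref{facts}(iii), we get
\begin{equation}\label{N}
\|N(x)-N(y)\|\le\frac{L_f}{2}\|x-y\|.
\end{equation}
Hence $P_k$ is a contraction with constant $\mu L_f/2<1$.

\subsection{Algorithm}

\begin{algorithm}[{cDCA, \cite[Algorithm 3.2]{HDR}}]\label{alg}
\leavevmode
\begin{description}
\item[\rm Step 0:] Fix $\lambda>0$, $\delta\in(0,2\lambda/L_f)$, a tolerance ${\rm tol}$ and points $x^{-1}\ne x^0$. Start with $k=0$.
\item[\rm Step 1:] Pick $\eta^k\in\partial h(x^k)$ and any $u_0\in\mathbb{R}^n$. Iterate $u_m=P_k(u_{m-1})$ until the first $m\ge1$ with $\|u_m-u_{m-1}\|\le\delta\|x^k-x^{k-1}\|$.
\item[\rm Step 2:] Let $x^{k+1}$ be the first of the two points $u_m$, $P_k(u_m)$ whose distance from $x^k$ is at least ${\rm tol}\cdot\max\{1,\|x^k\|\}$. If neither qualifies, stop. Otherwise increase $k$ by one and repeat Step 1.
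\end{description}
\end{algorithm}

Since $\|P_k(u_m)-u_m\|\le\|u_m-u_{m-1}\|$, either choice in Step 2 satisfies
\begin{equation}\label{step}
x^{k+1}=P_k(z^k)\quad\text{for some }z^k\text{ with}\quad\|x^{k+1}-z^k\|\le\delta\|x^k-x^{k-1}\|.
\end{equation}

\begin{remark}
The theorems of \cite{HDR} concern infinite runs. We prove them for every infinite sequence that satisfies \eqref{step}, with $\eta^k\in\partial h(x^k)$, for all $k\ge0$. This includes the case ${\rm tol}=0$. For ${\rm tol}>0$ the algorithm in fact stops, because accepted steps have length at least ${\rm tol}$, while the steps of an infinite run tend to zero by \eqref{descent} below.
\end{remark}

\section{Convergence analysis}

As in \cite{HDR}, let
\[
E(x,y)=F(x)+\tau\|x-y\|^2,\qquad \tau=\frac{L_f^2\delta^2}{8\lambda}\in\Big(0,\frac\lambda2\Big).
\]
Throughout this section $\{x^k\}$ satisfies \eqref{step}, and we abbreviate
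\[
d_k=\|x^k-x^{k-1}\|,\qquad E_k=E(x^k,x^{k-1}).
\]
For $k\ge1$ the point $x^k$ is a value of $\Prox_{\mu g}$, so $E_k$ is finite. We allow $E_0=+\infty$.

The algorithm enters the analysis only through the following inequality.

\begin{lemma}\label{key}
For each $k\ge0$ there is $p^k\in\nabla f(x^{k+1})+\partial g(x^{k+1})-\eta^k$ such that
\begin{equation}\label{main}
F(x^{k+1})+\frac\lambda2d_{k+1}^2+\frac1{2\lambda}\|p^k\|^2\le E_k.
\end{equation}
\end{lemma}

\begin{proof}
Put $p^k=N(z^k)-N(x^{k+1})-\lambda(x^{k+1}-x^k)$. Since $1/\mu=\lambda+L_f/2$, \eqref{P} and Lemma \ref{facts}(i) give
\[
p^k+\eta^k-\nabla f(x^{k+1})=N(z^k)+\lambda x^k+\eta^k-\frac1\mu x^{k+1}\in\partial g(x^{k+1}).
\]
The subgradient inequalities for $f+g$ at $x^{k+1}$ and for $h$ at $x^k$ therefore add up to
\[
F(x^{k+1})-\langle p^k,x^{k+1}-x^k\rangle\le F(x^k).
\]
By the definition of $p^k$, \eqref{N} and \eqref{step},
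\[
\frac\lambda2d_{k+1}^2+\frac1{2\lambda}\|p^k\|^2+\langle p^k,x^{k+1}-x^k\rangle
=\frac1{2\lambda}\|N(z^k)-N(x^{k+1})\|^2\le\tau d_k^2.
\]
The sum of the last two displays is \eqref{main}.
\end{proof}

We begin with subsequential convergence, which is \cite[Theorem 4.1]{HDR}.

\begin{theorem}\label{sub}
Let $\{x^k\}$ be an infinite sequence generated by cDCA, or any sequence satisfying \eqref{step}. Then $\{x^k\}$ is bounded, and:
\begin{itemize}
\item[\rm(i)] $E_{k+1}+(\frac\lambda2-\tau)d_{k+1}^2\le E_k$ for all $k\ge0$, so $\{E_k\}$ is nonincreasing;
\item[\rm(ii)] $\omega(x^k)\subset\mathcal X$;
\item[\rm(iii)] $\lim_kF(x^k)=\lim_kE_k=F(\hat x)$ for every $\hat x\in\omega(x^k)$.
\end{itemize}
\end{theorem}

\begin{proof}
Inequality \eqref{main} reads
\begin{equation}\label{descent}
E_{k+1}+\Big(\frac\lambda2-\tau\Big)d_{k+1}^2+\frac1{2\lambda}\|p^k\|^2\le E_k,
\end{equation}
which gives (i). Thus $\inf F\le F(x^k)\le E_k\le E_1$ for $k\ge1$, so $\{x^k\}$ is bounded and $E_k$ has a finite limit. By \eqref{descent}, $d_k\to0$ and $p^k\to0$. In particular $F(x^k)$ has the same limit as $E_k$.

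Let $x^{k_l}\to\hat x$. Then $x^{k_l+1}\to\hat x$, and by Lemma \ref{facts}(ii) we may assume that $\eta^{k_l}\to\hat\eta$. Hence
\[
\partial g(x^{k_l+1})\ni p^{k_l}+\eta^{k_l}-\nabla f(x^{k_l+1})\longrightarrow\hat\eta-\nabla f(\hat x).
\]
Lemma \ref{closed} gives $\hat\eta\in\partial h(\hat x)$ and $\hat\eta-\nabla f(\hat x)\in\partial g(\hat x)$, which proves (ii). It also gives $g(x^{k_l+1})\to g(\hat x)$. As $f$ and $h$ are continuous, (iii) follows.
\end{proof}

We turn to the whole sequence. Suppose that $h$ is differentiable at $x$. Then $E$ is the sum of $g(x)$ and a function differentiable at $(x,y)$, whatever $y$ is. So for each $w\in\nabla f(x)+\partial g(x)-\nabla h(x)$,
\begin{equation}\label{dE}
\big(w+2\tau(x-y),\,2\tau(y-x)\big)\in\partial E(x,y).
\end{equation}
These are the subgradients of $E$ used in \cite{HDR}, and we need no others.

\begin{lemma}\label{level}
Let $\nabla h$ exist and be $L_h$-Lipschitz on $\co(\{x^k\}_{k\ge0})$. Put $a=\tau(1-2\tau/\lambda)>0$ and $b=\lambda+L_h+4\tau$. For each $k\ge1$ there is $y^k$ with $E(x^{k+1},y^k)=E_k$, and $\ell_k:=\|x^{k+1}-y^k\|$ satisfies
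\begin{equation}\label{three}
d_{k+1}\le\ell_k,\qquad a\ell_k^2\le E_k-E_{k+1},\qquad\dist\big(0,\partial E(x^{k+1},y^k)\big)\le b\ell_k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{main} we can define $\ell_k\ge0$ through $\tau\ell_k^2=E_k-F(x^{k+1})$. Take any $y^k$ at distance $\ell_k$ from $x^{k+1}$. Then $E(x^{k+1},y^k)=E_k$, and \eqref{main} becomes
\[
d_{k+1}^2+\lambda^{-2}\|p^k\|^2\le\frac{2\tau}{\lambda}\ell_k^2\le\ell_k^2.
\]
Thus $d_{k+1}\le\ell_k$, $\|p^k\|\le\lambda\ell_k$, and $E_k-E_{k+1}=\tau(\ell_k^2-d_{k+1}^2)\ge a\ell_k^2$. Since $\eta^k=\nabla h(x^k)$, we may apply \eqref{dE} at $(x^{k+1},y^k)$ with $w=p^k+\nabla h(x^k)-\nabla h(x^{k+1})$. The resulting subgradient has norm at most $\|w\|+4\tau\ell_k\le b\ell_k$.
\end{proof}

We can now prove the main theorem, \cite[Theorem 4.2]{HDR}, together with finite length.

\begin{theorem}\label{whole}
Let $\{x^k\}$ be as in Theorem \ref{sub}, and let $\hat x\in\omega(x^k)$. If $\nabla h$ is Lipschitz on $\co(\{x^k\}_{k\ge0})$ and $E$ has the KL property at $(\hat x,\hat x)$, then $x^k\to\hat x\in\mathcal X$ and $\sum_kd_k<\infty$.
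\end{theorem}

\begin{proof}
Take $U,\rho,\phi$ from Definition \ref{defKL} and put $C=b/a$. By Theorem \ref{sub}, $\hat x\in\mathcal X$ and $r_k:=E_k-E(\hat x,\hat x)\downarrow0$. By \eqref{three}, $\ell_k\to0$, and both $x^{k+1}$ and $y^k$ lie within $2\ell_k$ of $x^k$. So there are $\varepsilon>0$ and $K\ge1$ such that, for all $k\ge K$, we have $r_k<\rho$ and
\[
\|x^k-\hat x\|<\varepsilon\ \Longrightarrow\ (x^{k+1},y^k)\in U.
\]
Let $k\ge K$ and $\|x^k-\hat x\|<\varepsilon$. If $r_k>0$, then \eqref{KL} at $(x^{k+1},y^k)$ gives
\begin{equation}\label{KLk}
1\le b\ell_k\,\phi'(r_k).
\end{equation}
Hence, by \eqref{three} and the concavity of $\phi$,
\[
d_{k+1}\le\ell_k\le b\ell_k^2\,\phi'(r_k)\le C\phi'(r_k)(r_k-r_{k+1})\le C\big(\phi(r_k)-\phi(r_{k+1})\big).
\]
If $r_k=0$, then $r_{k+1}=d_{k+1}=0$. In both cases,
\begin{equation}\label{tele}
d_{k+1}+C\phi(r_{k+1})\le C\phi(r_k).
\end{equation}

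Put $W_k=\|x^k-\hat x\|+C\phi(r_k)$ for $k\ge K$. By \eqref{tele} and the triangle inequality, $W_k<\varepsilon$ implies $W_{k+1}\le W_k$. Since $\hat x$ is a cluster point, a subsequence of $\{W_k\}$ tends to $0$. So $W_k$ falls below $\varepsilon$, is nonincreasing from then on, and tends to $0$. Thus $x^k\to\hat x$. Now \eqref{tele} holds for all large $k$, and summing it gives, for such $k$,
\begin{equation}\label{tail}
\|x^k-\hat x\|\le\sum_{j\ge k}d_{j+1}\le C\phi(r_k).
\end{equation}
In particular the sequence has finite length.
\end{proof}

\begin{remark}
The point $y^k$ is never computed, and $f,g,h$ are never evaluated at it. This is why leaving the trajectory requires no extra hypothesis. The Lipschitz condition on $\nabla h$ was used only for pairs of consecutive iterates.
\end{remark}

Convergence rates are mentioned without proof in \cite[Remark 4.2]{HDR}. The same estimates yield them in the form introduced by Attouch and Bolte \cite{AB}.

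\begin{corollary}
In Theorem \ref{whole}, let $\phi(s)=cs^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$.
\begin{itemize}
\item[\rm(i)] If $\theta=0$, then $x^k=\hat x$ for all large $k$.
\item[\rm(ii)] If $0<\theta\le\frac12$, then $\|x^k-\hat x\|=O(q^k)$ for some $q\in(0,1)$.
\item[\rm(iii)] If $\frac12<\theta<1$, then $\|x^k-\hat x\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
If some $r_k$ vanishes, the sequence is eventually constant. Otherwise \eqref{three} and \eqref{KLk} give, for all large $k$,
\[
r_k-r_{k+1}\ge\kappa r_k^{2\theta},\qquad\kappa=a\big(bc(1-\theta)\big)^{-2}.
\]
For $\theta=0$ this contradicts $r_k\to0$. For $0<\theta\le\frac12$ it gives $r_{k+1}\le(1-\kappa)r_k$ once $r_k\le1$. For $\theta>\frac12$, convexity of $s\mapsto s^{1-2\theta}$ gives
\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\kappa,
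\]
so $r_k=O(k^{-1/(2\theta-1)})$. Now apply \eqref{tail}.
\end{proof}

\section{Concluding Remarks}

Both convergence theorems for cDCA follow from the single inequality \eqref{main}. For the whole sequence, the decisive step is to use the second variable of $E$ to return to the old level before applying the KL inequality.

The proofs after Lemma \ref{key} make no use of the Picard iteration. They apply unchanged to any inner solver that returns $x^{k+1}$ and $p^k\in\nabla f(x^{k+1})+\partial g(x^{k+1})-\eta^k$ satisfying \eqref{main}. It would be interesting to know whether the same choice of level also shortens the analysis of methods with nonmonotone line searches.

\end{document}
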